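# A Short Proof of the Pointwise Limit Theory for Local Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given for the convergence rate, asymptotic bias, asymptotic variance and asymptotic normality of the local modal regression estimator of Yao, Lindsay, and Li (2012). As in their paper, the results concern a consistent local maximizer at an interior point, for independent data and a fixed bandwidth in the response direction. One concavity argument locates both the sample maximizer and its population counterpart. Their difference is governed by an exactly centered sum, and one projection identity yields the bias for both odd and even orders. No assumption is added to those of the original statements. The published even-order bias formula omits two terms. We prove the corrected formula and show by examples that both terms are needed.

**Key words:** Asymptotic normality; Bias expansion; Local M-estimator; Modal regression; Polynomial projection.

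## 1 Introduction

Local modal regression replaces the squared loss of local polynomial fitting by a negative normal density. Yao, Lindsay, and Li (2012), henceforth YLL, showed that the resulting estimator combines robustness with efficiency. Their main result is the limit theory in their Theorems 2.1–2.3. Its proof, which draws on Fan and Jiang (2000), has three rounds of stochastic expansion. The criterion is expanded to third order to obtain a rate. The score is then expanded to obtain a linear representation. Finally, the random matrices in that representation are expanded further and inverted to obtain the even-order bias.

Related estimators have been studied in other ways. Hong (2003) and Kong, Linton, and Xia (2010) derive Bahadur representations for local M-estimators. Guerre and Sabbah (2012) center a local quantile estimator at its population version and obtain uniform results from the implicit function theorem and a maximal inequality. For general smooth estimating equations, inverse function and fixed point theorems give a root and its linearization (Foutz, 1977; Yuan and Jennrich, 1998; Kuchibhotla, 2018), but leave the smoothing bias to be computed.

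In this paper we give a proof with one elementary moment bound, one application of the central limit theorem, and one deterministic identity. We borrow the classical local concavity argument, and the population centering used by Hjort and Jones (1996) and Guerre and Sabbah (2012). We also write the population equation as a weighted least squares equation, as Angrist, Chernozhukov, and Fernández-Val (2006) do for quantile regression. Here the weight is nearly constant, so the bias can be read from a single projection that does not depend on the bandwidth. The proof needs no higher-order stochastic expansion, no expansion of a matrix inverse, and no fixed point, implicit function or empirical process theorem.

One formula cannot be proved as printed: the even-order bias (2.9) of YLL is false in general. We obtain the correct expression, without their extra bandwidth condition. All other conclusions of their theorems are obtained unchanged.

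Section 2 states the results, Section 3 gives two counterexamples to the printed formula, and Section 4 comments on the method. The Appendix holds the conditions and the proofs.

## 2 Limit Theory for the Local Modal Estimator

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where $Y=m(X)+\epsilon$ and $X$ has density $f$. Fix a point $x_0$, a degree $p\ge0$ and a kernel $K$. Write $h$ for the bandwidth in the $x$ direction, which is $h_1$ in YLL. Put $\rho(y)=h_2^{-1}\phi(y/h_2)$, where $\phi$ is the standard normal density. With $t_i=(x_i-x_0)/h$ and $z(t)=(1,t,\ldots,t^p)^T$, the local modal criterion is

$$
\ell(\theta)=\frac1{nh}\sum_{i=1}^nK(t_i)\,\rho\{y_i-\theta^Tz(t_i)\}. \tag{2.1}
$$

Vectors and matrices are indexed from $0$ to $p$. A local maximizer $\hat\theta$ gives the estimate $\hat m_v(x_0)=v!\,h^{-v}\hat\theta_v$ of $m^{(v)}(x_0)$. The target of $\hat\theta$ is

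$$
\theta^0=(\beta_0,h\beta_1,\ldots,h^p\beta_p)^T,\qquad \beta_j=m^{(j)}(x_0)/j!.
$$

The error distribution enters through

$$
F(x)=\mathrm E\{\rho''(\epsilon)\mid X=x\},\quad G(x)=\mathrm E\{\rho'(\epsilon)^2\mid X=x\},\quad J(x)=\mathrm E\{\rho'''(\epsilon)\mid X=x\}.
$$

### 2.1 Rate, bias and normality

Conditions (C1)–(C5) in the Appendix require local smoothness, a conditionally centered score, $f(x_0)>0>F(x_0)$, and a symmetric square integrable kernel on $[-1,1]$. They also require $h\to0$ and $nh\to\infty$, with $h_2$ fixed. Set $\alpha_n=(nh)^{-1/2}+h^{p+1}$.

**Theorem 2.1.** *Assume (C1)–(C5). With probability tending to one, $\ell$ has a local maximizer $\hat\theta$, and*

$$
h^v\{\hat m_v(x_0)-m^{(v)}(x_0)\}=O_p(\alpha_n),\qquad v=0,\ldots,p.
$$

*Any sequence of stationary points of $\ell$ that is $\theta^0+o_p(1)$ equals $\hat\theta$ with probability tending to one. For large $n$, the function $\mathrm E\ell$ likewise has a local maximizer $\bar\theta=\theta^0+O(\alpha_n)$.*

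Define the nonrandom quantity

$$
b_v=v!\,h^{-v}\bar\theta_v-m^{(v)}(x_0).
$$

Theorem 2.3 will show that $b_v$ is the asymptotic bias. To expand it, let

$$
S=\int Kzz^T,\qquad S^*=\int K^2zz^T,\qquad u=S^{-1}\int Kz\,t^{p+1},\qquad \tilde u=S^{-1}\int Kz\,t^{p+2},
$$

where the integrals are over $t$, and put $u_{-1}=0$. In the notation of YLL, $u=S^{-1}c_p$ and $\tilde u=S^{-1}\tilde c_p$.

**Theorem 2.2.** *Assume (C1)–(C5). For $v=0,\ldots,p$,*

$$
b_v=v!\,h^{p+1-v}\{\beta_{p+1}u_v+o(1)\}. \tag{2.2}
$$

*If $p-v$ is even, then $u_v=0$, and under the further smoothness condition (C6),*

$$
b_v=v!\,h^{p+2-v}\{\beta_{p+2}\tilde u_v+a^*\beta_{p+1}(\tilde u_v-u_{v-1})+o(1)\}, \tag{2.3}
$$

*where*

$$
a=\frac{(fF)'(x_0)}{(fF)(x_0)},\qquad
a^*=\begin{cases}a,&p\ge1,\\[2pt] a+\dfrac{m'(x_0)J(x_0)}{2F(x_0)},&p=0.\end{cases}
$$

Formula (2.2) is (2.8) of YLL. Their (2.9) is our (2.3) with $u_{v-1}$ deleted and $a^*$ replaced by $a$. In particular, their formula is correct for $v=0$ when $p\ge2$ or $J(x_0)=0$.

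**Theorem 2.3.** *Assume (C1)–(C5). Then*

$$
\sqrt{nh}\,(\hat\theta-\bar\theta)\xrightarrow{L}N(0,V),\qquad V=\frac{G(x_0)}{f(x_0)F(x_0)^2}\,S^{-1}S^*S^{-1}. \tag{2.4}
$$

*Thus $\hat m_v(x_0)$ has asymptotic bias $b_v$ and asymptotic variance $s_v^2=v!^2V_{vv}/(nh^{1+2v})$. If $G(x_0)>0$, so that $s_v>0$, then*

$$
\{\hat m_v(x_0)-m^{(v)}(x_0)-b_v\}/s_v\xrightarrow{L}N(0,1).
$$

As in YLL, asymptotic bias and variance refer to the approximating normal law, not to finite-sample moments.

### 2.2 Relative efficiency

Fix $x$, and suppose that $\epsilon$ given $X=x$ has a density $g$ with mean zero and finite variance $\sigma^2$. The ratio of the variance in (2.4) to its least squares counterpart at $x$ is $R(h_2)=G(x)/\{\sigma^2F(x)^2\}$, read as $+\infty$ if $F(x)=0$. For completeness we include the companion result of YLL on this ratio. It is not used in proving Theorems 2.1–2.3.

**Theorem 2.4.** *For such a density $g$:*

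*(a) $R(h_2)\to1$ as $h_2\to\infty$, so $\inf R\le1$.*

*(b) If $g$ is normal, then $R(h_2)>1$ for every $h_2$, and $\inf R=1$.*

*(c) If $g'''$ exists and is bounded, then $R(h_2)\to\infty$ as $h_2\to0$.*

## 3 Two Examples

In both examples $x_0=0$, $K$ is uniform on $[-1,1]$, $\epsilon$ is independent of $X$, and $h=n^{-1/8}$. All assumptions of YLL hold, and $s_v=o(h^2)$. Hence a discrepancy of order $h^2$ in the bias shows up in the estimator itself. By the uniqueness in Theorem 2.1, choosing another consistent local maximizer does not remove it.

### 3.1 A local linear slope

Take $p=v=1$, $m(x)=x^2$, $f(x)=(1+x)/2$ on $[-1,1]$, and $\epsilon\sim N(0,1)$. Then $a=1$, $u_0=1/3$ and $\tilde u_1=3/5$. Therefore $\hat m_1(0)/h^2\to4/15$ in probability, whereas (2.9) of YLL gives $3/5$.

The discrepancy arises because their proof treats coordinate $v$ of $S^{-1}\tilde SS^{-1}c_p$ as zero, where $\tilde S=\int tKzz^T$. That coordinate equals $u_{v-1}$. The omitted term is known in other settings. It appears in matrix form in Kong, Linton, and Xia (2010, Proposition 3.1 of the arXiv version); see also Ruppert and Wand (1994) for least squares.

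### 3.2 A local constant fit with asymmetric errors

YLL explicitly allow asymmetric errors. Take $p=v=0$, $m(x)=x$, and $X$ uniform on $[-1,1]$. Let $\gamma$ be the component of $\rho'''$ orthogonal in $L^2[-1,1]$ to the functions $y$ and $\rho'(y)$, extended by zero outside $[-1,1]$. It is odd and bounded. It is nonzero because the three functions are linearly independent.

For small $\eta>0$, give $\epsilon$ the density $\phi+\eta\gamma$. Then $\mathrm E\epsilon=\mathrm E\rho'(\epsilon)=0$, and $F$ and $G$ are the same as for standard normal errors. However, $J=\eta\int\gamma^2>0$. Therefore $\hat m_0(0)/h^2\to J/(6F)\ne0$ in probability, whereas (2.9) of YLL gives zero.

## 4 Discussion

The proof is short because noise and bias are separated before either is expanded. The noise is then needed only to first order, and the bias calculation involves no random quantity.

This separation also explains why $h\to0$ and $nh\to\infty$ suffice. A representation about $\theta^0$ with remainder $o_p(h^{p+1})$ gives the normal limit directly only when $nh^{2p+3}$ is bounded. Centering at $\bar\theta$ leaves no such remainder. Similarly, YLL need $nh^3\to\infty$ in the even case to expand random matrices to order $h$, and that step does not occur here.

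Theorems 2.1–2.3 use the normal form of $\rho$ only through the boundedness of $\rho$ and its first four derivatives. Like the original theorems, they make no claim about the global maximizer of (2.1) or about data-driven bandwidths.

## APPENDIX: PROOFS

**Conditions.**

(C1) $m^{(p+1)}(x_0)$ exists.

(C2) $f$, $F$ and $G$ are continuous at $x_0$, with $f(x_0)>0$ and $F(x_0)<0$.

(C3) $\mathrm E\{\rho'(\epsilon)\mid X=x\}=0$ for $x$ near $x_0$.

(C4) $K$ is a symmetric probability density supported in $[-1,1]$, and $\int K^2<\infty$.

(C5) $h\to0$, $nh\to\infty$, and $h_2$ is fixed.

(C6) (For (2.3) only.) $m^{(p+2)}(x_0)$ and $(fF)'(x_0)$ exist. If $p=0$, then $J$ is continuous at $x_0$.

Each condition either follows from the hypotheses of YLL or is needed for their formulas to be defined. The latter applies to $\int K^2<\infty$ and to the existence of $(fF)'(x_0)$.

**Notation.** We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|$ for the supremum over $t\in[-1,1]$, and $C$ for constants independent of $n$. Remainders involving $t$ are uniform on $[-1,1]$.

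For a bounded function $q(t,\epsilon)$, let $M_nq=(nh)^{-1}\sum_iK(t_i)q(t_i,\epsilon_i)$. With $x=x_0+ht$, a change of variable gives

$$
\begin{aligned}
\mathrm EM_nq&=\int K(t)f(x)\,\mathrm E(q\mid X=x)\,dt,\\
nh\operatorname{cov}(M_nq)&=\int K(t)^2f(x)\,\mathrm E(qq^T\mid X=x)\,dt-h(\mathrm EM_nq)(\mathrm EM_nq)^T.
\end{aligned} \tag{A.1}
$$

Put $d_\theta(t)=m(x_0+ht)-\theta^Tz(t)$, so that

$$
\ell'(\theta)=-M_n\{z\rho'(\epsilon+d_\theta)\},\qquad \ell''(\theta)=M_n\{zz^T\rho''(\epsilon+d_\theta)\}. \tag{A.2}
$$

The derivatives of $\rho$ are bounded, so differentiation in $\theta$ commutes with expectation. By (C1), the Taylor remainder $r=d_{\theta^0}$ equals $\beta_{p+1}(ht)^{p+1}+o(h^{p+1})$. The matrix $A=f(x_0)F(x_0)S$ is negative definite. Fix $\lambda>0$ with $A\preceq-2\lambda I$.

**Proof of Theorem 2.1.** Let $B$ be the closed ball about $\theta^0$ of radius $\delta_n$, where $\delta_n\to0$ and $\alpha_n/\delta_n\to0$.

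Deleting $d_\theta$ changes either average in (A.2) by at most $C\|d_\theta\|M_n1$, and $\mathrm EM_n1=O(1)$. After the deletion, the averages do not depend on $\theta$. By (A.1), (C2) and (C3), their means are then $0$ and $A+o(1)$, and their entries have variance $O\{(nh)^{-1}\}$. Since $\|d_{\theta^0}\|=O(h^{p+1})$ and $\sup_B\|d_\theta\|\to0$, we obtain

$$
\mathrm E|\ell'(\theta^0)|=O(\alpha_n),\qquad \mathrm E\sup_{\theta\in B}|\ell''(\theta)-A|\to0. \tag{A.3}
$$

Let $L$ be either $\ell$ or $\mathrm E\ell$. By (A.3) and Markov's or Jensen's inequality, $L'(\theta^0)=O_p(\alpha_n)$, and $L''\preceq-\lambda I$ on $B$ with probability tending to one. On that event $L$ has a unique maximizer $\theta^0+\Delta$ over $B$; off the event, set $\Delta=0$. Moving from the maximizer toward $\theta^0$ cannot increase $L$, so

$$
0\le\Delta^TL'(\theta^0+\Delta)\le\Delta^TL'(\theta^0)-\lambda|\Delta|^2.
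$$

Hence $|\Delta|\le|L'(\theta^0)|/\lambda=O_p(\alpha_n)=o_p(\delta_n)$, and the maximizer is interior with probability tending to one. This gives $\hat\theta$ when $L=\ell$. It gives $\bar\theta$ when $L=\mathrm E\ell$, in which case all the statements are deterministic.

Finally, suppose that another sequence of stationary points is $\theta^0+o_p(1)$. Let $\delta_n\to0$ so slowly that $B$ contains both sequences with probability tending to one. Strict concavity on $B$ makes them equal. □

**Proof of Theorem 2.2.** For bounded $q(t)$, let $Pq=S^{-1}\int Kzq$. This is the coefficient vector of the $L^2(K)$ projection of $q$ on the polynomials of degree at most $p$. Thus $|Pq|\le C\|q\|$, $P(\theta^Tz)=\theta$, $Pt^{p+1}=u$ and $Pt^{p+2}=\tilde u$. Because $K$ is symmetric, the projection preserves parity. Hence $u_v=0$ when $p-v$ is even, and in particular $u_p=0$.

Write $\Delta=\bar\theta-\theta^0$ and $d=d_{\bar\theta}=r-\Delta^Tz$, so that $\|d\|\to0$. With $x=x_0+ht$, condition (C3) gives

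$$
f(x)\,\mathrm E\{\rho'(\epsilon+d)\mid X=x\}=(fF)(x_0)\,(1+w)\,d,
$$

where

$$
1+w(t)=\frac{f(x)}{(fF)(x_0)}\int_0^1\mathrm E\{\rho''(\epsilon+sd)\mid X=x\}\,ds
=\frac{f(x)\{F(x)+\tfrac12J(x)d+O(d^2)\}}{(fF)(x_0)}. \tag{A.4}
$$

Since $J$ is bounded, (C2) gives $\|w\|\to0$. The equation $\mathrm E\ell'(\bar\theta)=0$ says exactly that $P\{(1+w)d\}=0$. As $Pd=Pr-\Delta$, this is the identity

$$
\Delta=P(r+wd). \tag{A.5}
$$

It follows that $\|d\|\le\|r\|+C|\Delta|\le C\|r\|+C\|w\|\|d\|$, so $\|d\|=O(h^{p+1})$. Then $wd=o(h^{p+1})$, and (A.5) gives

$$
\Delta=\beta_{p+1}h^{p+1}u+o(h^{p+1}),\qquad d=\beta_{p+1}h^{p+1}(t^{p+1}-u^Tz)+o(h^{p+1}).
$$

The first relation is (2.2).

Now assume (C6). The second relation shows that $d=o(h)$ if $p\ge1$, and that $d=m'(x_0)ht+o(h)$ if $p=0$. In both cases (A.4) gives $w=a^*ht+o(h)$. Taking one more Taylor term in $r$, we get

$$
r+wd=\beta_{p+1}h^{p+1}t^{p+1}+h^{p+2}\{\beta_{p+2}t^{p+2}+a^*\beta_{p+1}(t^{p+2}-t\,u^Tz)\}+o(h^{p+2}).
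$$

Since $u_p=0$, the polynomial $t\,u^Tz$ has degree at most $p$, so coordinate $v$ of $P(t\,u^Tz)$ is $u_{v-1}$. For even $p-v$, coordinate $v$ of (A.5) is therefore (2.3). □

**Proof of Theorem 2.3.** Integrate $\ell''$ along the segment from $\bar\theta$ to $\hat\theta$, which lies in $B$. By (A.3), with probability tending to one,

$$
0=\ell'(\hat\theta)=\ell'(\bar\theta)+\{A+o_p(1)\}(\hat\theta-\bar\theta). \tag{A.6}
$$

By (A.2), $\sqrt{nh}\,\ell'(\bar\theta)$ is a sum of $n$ independent and identically distributed vectors $\xi_i$ with $|\xi_i|\le CK(t_i)/\sqrt{nh}$. They have mean zero, because $\bar\theta$ is stationary for $\mathrm E\ell$. Since $\rho'(\epsilon+d_{\bar\theta})^2-\rho'(\epsilon)^2\to0$ uniformly, (A.1) and (C2) show that the covariance of the sum tends to $f(x_0)G(x_0)S^*$. For each $\eta>0$,

$$
n\,\mathrm E\big[|\xi_1|^2\,\mathbf 1\{|\xi_1|>\eta\}\big]\le C\int K^2\,\mathbf 1\{CK>\eta\sqrt{nh}\}\to0,
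$$

which is Lindeberg's condition. Hence $\sqrt{nh}\,\ell'(\bar\theta)\xrightarrow{L}N\{0,f(x_0)G(x_0)S^*\}$. Now (A.6) and Slutsky's theorem give (2.4). The remaining assertions follow from

$$
\hat m_v(x_0)-m^{(v)}(x_0)-b_v=v!\,h^{-v}(\hat\theta_v-\bar\theta_v).\qquad\square
$$

**Proof of Theorem 2.4.** We suppress $x$ and take expectations under $g$.

(a) We follow YLL. As $h_2\to\infty$, dominated convergence gives

$$
h_2^3F=\mathrm E\{(\epsilon^2/h_2^2-1)\phi(\epsilon/h_2)\}\to-\phi(0),\qquad h_2^6G=\mathrm E\{\epsilon^2\phi(\epsilon/h_2)^2\}\to\sigma^2\phi(0)^2.
$$

(b) Gaussian integration by parts (Stein's identity) gives $\sigma^2F=\mathrm E\{\epsilon\rho'(\epsilon)\}$. Since $\rho'$ is not linear, the Cauchy–Schwarz inequality is strict, and $\sigma^4F^2<\sigma^2G$. Part (a) gives the infimum.

(c) The argument of YLL uses $g(0)>0$; the following one does not. As $g$ and $g'$ grow at most polynomially, $F=-\int\rho'g'$. Let $\tau=\inf\{|y|:g(y)>0\}$, and let $D>0$ bound $|g'|$ and $|g''|$ on $|y|\le\tau+2$. Taking $k=-g'(y)/(2D)$ in $0\le g(y+k)\le g(y)+kg'(y)+Dk^2$ gives the classical bound $g'^2\le4Dg$ on $|y|\le\tau+1$.

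Fix $0<\eta<1/3$. The region $|y|<\tau$ contributes nothing to $\int|\rho'g'|$. By Cauchy–Schwarz, the region $\tau\le|y|\le\tau+3\eta$ contributes at most $(24D\eta G)^{1/2}$. As $h_2\to0$, the rest is $O[\exp\{-(\tau+2\eta)^2/(2h_2^2)\}]$. This is $o(G^{1/2})$, because for $h_2\le1$,

$$
G\ge\frac1{2\pi}\exp\{-(\tau+\eta)^2/h_2^2\}\int_{|y|\le\tau+\eta}y^2g(y)\,dy,
$$

and the last integral is positive. Thus $\limsup F^2/G\le24D\eta$, and we let $\eta\to0$. □
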